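\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\id{\mathrm{Id}}
\newcommand\hyp{\Lambda}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\e{\mathbf{e}}
\newcommand\bt{\mathbf{t}}
\newcommand\1{\mathbf{1}}
\newcommand\ev{\mathrm{ev}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[The size of derivative cones of polyhedral cones]{On the spectrahedral
size of derivative cones of polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{polyhedral cones, hyperbolic polynomials, derivative cones,
spectrahedra, matching polynomials, lower bounds}
\subjclass[2020]{90C22, 52A20, 05C31}

\begin{document}

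\begin{abstract}
    Sanyal described the first derivative cone of a polyhedral cone with $d$
    facets by a linear matrix inequality of size $d-1$. We extend his matrix
    to $m$ derivatives, taken in arbitrary and possibly different interior
    directions, and obtain an explicit inequality of size $\binom{d-1}{m}$. We
    then prove that exponential growth is unavoidable: for an open set of
    directions, every spectrahedral representation has size
    $2^{\Omega(\min(m,d-1-m))}$. The worst-case size of a derivative cone of a
    polyhedral cone is therefore $2^{\Theta(d)}$. The proof also gives an
    exponential lower bound for the cones of matching polynomials, where
    superpolynomial bounds were known only under the hypothesis
    $\mathrm{VP}\neq\mathrm{VNP}$. For $m=2$ our inequality is optimal up to a
    factor of two.
\end{abstract}

\maketitle

\section{Introduction}

Let $p \in \R[x_1,\dots,x_n]$ be a form and let $\e \in \R^n$ satisfy
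$p(\e)>0$. One calls $p$ \emph{hyperbolic} with respect to $\e$ if
$\lambda \mapsto p(\x - \lambda\e)$ is real-rooted for all $\x \in \R^n$. The
points $\x$ for which no root is negative form the \emph{hyperbolicity cone}
$\hyp(p)$. By G\r{a}rding~\cite{garding} this cone is convex, its interior
$\hyp^\circ(p)$ is the component of $\{p \neq 0\}$ containing $\e$, and every
interior point can take over the role of $\e$. A \emph{spectrahedral
representation of size $N$} of a cone is a description
$\{\x : A(\x) \succeq 0\}$ by a linear map $A$ into the real symmetric
$N \times N$ matrices. No auxiliary variables are allowed. Not all
hyperbolicity cones have such a representation~\cite{openai}, and for those
that do, little is known about the size that is needed.

This paper is about the cones obtained from a full-dimensional polyhedral cone
\[
    P \ = \ \{ \x \in \R^n \;:\; \ell_1(\x) \ge 0, \dots, \ell_d(\x) \ge 0 \}
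\]
by differentiation. Here the $\ell_i$ are nonzero linear forms. Write $D_\e$
for the derivative in direction $\e$. For $1 \le m < d$ and interior points
$\e_1,\dots,\e_m$ of $P$, the form
$D_{\e_1}\cdots D_{\e_m}(\ell_1\cdots\ell_d)$ is hyperbolic with respect to
every interior point of $P$. Its hyperbolicity cone is the \emph{derivative
cone} $P(\e_1,\dots,\e_m)$. When all directions agree, these are the
relaxations of $P$ studied by Renegar~\cite{renegar}.

Sanyal~\cite{sanyal} found a representation of size $d-1$ for $m=1$.
Saunderson~\cite{saunderson} gave one of size $\binom d2 - 1$ for $m=2$. For
equal directions and all $m$, spectrahedrality is due to
Br\"and\'en~\cite{branden}, and Kummer~\cite[Sect.~5]{kummer21} reduced the
size to $\binom{d}{m+1}$. For different directions, spectrahedrality can be
deduced from the recent theorem of Sra~\cite{sra} on mixed determinants: take
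one argument diagonal and the others of rank one, and let the latter tend to
infinity. The size bound obtained in this way is $\exp(O(md^3\log m))$. Our
first result is a single formula, of size less than $2^{d}$, that covers all
these cases.

Put $e_{ji} = \ell_i(\e_j)$ and $E = (e_{ji}) \in \R^{m \times d}$. An
\emph{alternating path} from $i_0$ to $i_r$ is a sequence
$\pi = (i_0,j_1,i_1,\dots,j_r,i_r)$ of distinct column indices $i_s$ and
distinct row indices $j_s$, where $r \ge 0$. Its \emph{weight} is
$\omega(\pi) = \prod_{s=1}^r e_{j_s i_{s-1}} e_{j_s i_s}$. If $i_0 = d$, we
define a vector $v_\pi$ indexed by the $m$-subsets $U$ of
$[d-1] = \{1,\dots,d-1\}$. When $i_1,\dots,i_r \in U$, its entry $v_\pi(U)$ is
the permanent of the submatrix of $E$ with rows
$[m] \setminus \{j_1,\dots,j_r\}$ and columns $U \setminus \{i_1,\dots,i_r\}$,
the empty permanent being $1$. All other entries are zero.

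\begin{thm}\label{thm:upper}
    For all $1 \le m < d$ and all interior points $\e_1,\dots,\e_m$ of $P$,
    the cone $P(\e_1,\dots,\e_m)$ is the set of solutions of the linear matrix
    inequality
    \[
        A(\x) \ = \ \sum_{i=1}^d \ell_i(\x)
        \sum_{\pi \text{ from } d \text{ to } i} \omega(\pi)\, v_\pi v_\pi^T
        \ \succeq \ 0
    \]
    of size $\binom{d-1}{m}$.
\end{thm}

\begin{example}
    Suppose that all directions equal $\e$ and that $\ell_i(\e) = 1$ for all
    $i$. Let $s = |U \cap U'|$. The coefficient of $\ell_d$ in $A(\x)_{U,U'}$
    is $m!^2$. For $i \in U \cap U'$ the coefficient of $\ell_i$ is
    \[
        \sum_{r=1}^s \frac{m!}{(m-r)!}\,\frac{(s-1)!}{(s-r)!}\,(m-r)!^2
        \ = \ \frac{m!^2}{m-s+1}.
    \]
    After division by $m!^2$ the matrix thus has the entries
    \[
        \ell_d(\x) \ + \ \frac{1}{1+|U \setminus U'|}
        \sum_{i \in U \cap U'} \ell_i(\x).
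    \]
    For $m=1$ this is Sanyal's matrix. For $P = \R^4_{\ge0}$ and $m=2$ it is
    \[
        \begin{bmatrix}
            x_1+x_2+x_4 & \frac12 x_1 + x_4 & \frac12 x_2 + x_4 \\[2pt]
            \frac12 x_1 + x_4 & x_1+x_3+x_4 & \frac12 x_3 + x_4 \\[2pt]
            \frac12 x_2 + x_4 & \frac12 x_3 + x_4 & x_2+x_3+x_4
        \end{bmatrix},
    \]
    with determinant $\frac34(x_1+x_2+x_3)\sum_{i<j}x_ix_j$. \hfill$\diamond$
\end{example}

The first derivative cone has a smaller description than $P$ itself, so one
might hope that repeated differentiation leads to representations of polynomial
size. Our second result rules this out.

\begin{thm}\label{thm:lower}
    There is an absolute constant $c>0$ with the following property. Let
    $P = \R^d_{\ge0}$ and $1 \le m < d$. For all $(\e_1,\dots,\e_m)$ in a
    nonempty open set of tuples of interior points, every spectrahedral
    representation of $P(\e_1,\dots,\e_m)$ has size at least
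    $2^{c\,\min(m,\,d-1-m)}$.
\end{thm}

Together, the two theorems show that the largest size required by a derivative
cone of a polyhedral cone with $d$ facets is $2^{\Theta(d)}$. For two
derivatives we can bound the size for every choice of directions, equal ones
included.

\begin{thm}\label{thm:two}
    Let $P = \R^d_{\ge0}$ with $d \ge 3$, and let $\e_1,\e_2$ be interior
    points. Every spectrahedral representation of $P(\e_1,\e_2)$ has size at
    least $\frac12\binom{d-1}{2}$.
\end{thm}

We know of three earlier types of lower bounds on the size of spectrahedral
hyperbolicity cones. Kummer~\cite{kummer16} proved linear bounds for quadratic
cones by counting squares, and Theorem~\ref{thm:two} builds on that idea.
Raghavendra, Ryder, Srivastava and Weitz~\cite{rrsw} obtained exponential
bounds for non-explicit cones by a packing argument. It relies on a family with
exponentially many parameters, whereas ours has only $md$.
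Oliveira~\cite{oliveira} proved a superpolynomial bound, assuming
$\mathrm{VP} \neq \mathrm{VNP}$, for the cones of multivariate matching
polynomials, which are spectrahedral by Amini~\cite{amini}. We derive
Theorem~\ref{thm:lower} from an unconditional exponential bound for these same
cones (Proposition~\ref{prop:matching}).

Section~\ref{sec:upper} contains the proof of Theorem~\ref{thm:upper}, and
Section~\ref{sec:lower} those of Theorems~\ref{thm:lower} and~\ref{thm:two}.

\section{Proof of the upper bound via alternating paths}\label{sec:upper}

We first pass to the orthant. Let $E$ be a nonnegative matrix with row set $J$
and column set $I \subseteq [d]$, and put
\[
    f_E \ = \ \prod_{j \in J}\Big(\sum_{i \in I} e_{ji}\,\partial_i\Big)
    \prod_{i \in I} x_i \ \in \ \R[x_1,\dots,x_d].
\]
This is a multiaffine form with nonnegative coefficients. It is nonzero exactly
when the rows of $E$ can be matched to distinct columns along nonzero entries.
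For $e_{ji} = \ell_i(\e_j)$, the chain rule shows that $P(\e_1,\dots,\e_m)$ is
the preimage of $\hyp(f_E)$ under $(\ell_1,\dots,\ell_d)$. So it suffices to
treat $\hyp(f_E)$. We allow zero entries for the sake of an induction.

All cones in this section lie in $\R^d$ and are taken with respect to
$\1 = (1,\dots,1)$. The cone of a positive constant is $\R^d$, and $\delta_i$
is the $i$-th unit vector. We use the standard fact that if $h$ is hyperbolic,
$\e \in \hyp(h)$ and $D_\e h \neq 0$, then $D_\e h$ is hyperbolic and
$\hyp(h) \subseteq \hyp(D_\e h)$; see~\cite[Sect.~3]{brandenMSS}. Hence a
nonzero $f_E$ is hyperbolic with respect to every positive vector. In
particular, it has no zero with all coordinates in the open upper half-plane.
Moreover, if $h = f_E$ and $\partial_b h \neq 0$, then
\begin{equation}\label{eqn:epi}
    \hyp^\circ(h) \ = \ \{\x \in \hyp^\circ(\partial_b h) \;:\; h(\x) > 0\}.
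\end{equation}
The inclusion from left to right was just stated. Conversely, the right-hand
side is the region where $x_b$ exceeds a continuous function on a convex set,
so it is connected. It also contains $\1$ and avoids the zeros of $h$.

Let $f = f_E$. For an alternating path $\pi$, let $f_\pi$ be the polynomial of
the matrix that remains when the rows and columns visited by $\pi$ are deleted.
For columns $a,b$ and linear functionals $\varphi,\psi$ on
$\R[x_1,\dots,x_d]$ define
\[
    q_{ab}(\varphi,\psi) \ = \sum_{\pi \text{ from } a \text{ to } b}
        \omega(\pi)\,\varphi(f_\pi)\,\psi(f_\pi),
    \qquad
    Q_a(\x;\varphi,\psi) \ = \ \sum_{b} x_b\, q_{ab}(\varphi,\psi).
\]
Reversing paths shows that $q_{ab} = q_{ba}$. We drop $\psi$ when
$\psi = \varphi$. When several matrices are in play, we indicate the matrix by
writing its polynomial as a superscript. Evaluation at $\x$ is denoted by
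$\ev_\x$.

These definitions combine known ingredients. The next lemma is a form of the
Christoffel--Darboux identity of Heilmann and Lieb~\cite{hl}, and trees of
paths~\cite{godsil} underlie the pencils in~\cite{amini,branden}. Working on
the span of the coefficients of a polynomial kernel vector is Kummer's
idea~\cite{kummer21}. A rank-one term is added to his pencil
in~\cite[Sect.~6]{bls}, much as we do with $x_d$. The new step is
Lemma~\ref{lem:pos}.

\begin{lem}\label{lem:cd}
    For all $a$, $\x$ and $\varphi$ we have
    $Q_a(\x;\ev_\x,\varphi) = f(\x)\,\varphi(\partial_a f)$.
\end{lem}

\begin{proof}
    Let $g_j$ be the polynomial of $E$ with row $j$ and column $a$ deleted.
    Then
    \begin{equation}\label{eqn:expand}
        f \ = \ x_a\,\partial_a f + \sum_j e_{ja}\, g_j,
        \qquad\text{and}\qquad
        \partial_a f \ = \ \sum_{i \neq a} e_{ji}\,\partial_i g_j
        \quad\text{for every } j.
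    \end{equation}
    Sorting the paths by their first step gives
    \begin{equation}\label{eqn:rec}
        Q_a^f(\x;\psi,\varphi) \ = \
        x_a\,\psi(\partial_a f)\,\varphi(\partial_a f)
        + \sum_j e_{ja} \sum_{i \neq a} e_{ji}\, Q_i^{g_j}(\x;\psi,\varphi).
    \end{equation}
    Take $\psi = \ev_\x$. By induction on the number of rows and the second
    equation in~\eqref{eqn:expand}, the inner sum is
    $g_j(\x)\varphi(\partial_a f)$. The first equation finishes the proof.
\end{proof}

\begin{lem}\label{lem:pos}
    Suppose that $\partial_a f \neq 0$. If $\x \in \hyp(\partial_a f)$ and
    $\varphi(\partial_a f) = 0$, then $Q_a(\x;\varphi) \ge 0$.
\end{lem}

\begin{proof}
    We use induction on the number of nonzero entries of $E$. Put
    $h = \partial_a f$. By continuity we may assume $\x \in \hyp^\circ(h)$. If
    column $a$ is zero, then $Q_a(\x;\varphi) = 0$ by~\eqref{eqn:rec}.
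    Otherwise fix a row $j$ with $e_{ja} > 0$, and put $g = g_j$ and
    $S = \{i \neq a : e_{ji} > 0\}$. Then
    $h = \sum_{i \in S} e_{ji}\partial_i g$. By~\eqref{eqn:rec} it is enough
    to prove
    \begin{equation}\label{eqn:goal}
        \sum_{i \in S} e_{ji}\, Q_i^g(\x;\varphi) \ \ge \ 0 .
    \end{equation}

    \emph{Case 1: $\partial_b h = 0$ for all $b \in S$.} As all coefficients
    are nonnegative, $\partial_b\partial_i g = 0$ for $b,i \in S$. Thus
    $g = g^* + \sum_{i \in S} x_i\,\partial_i g$, where neither $g^*$ nor the
    $\partial_i g$ involve variables from $S$. Fix the other variables in the
    upper half-plane. If two nonzero values $\partial_i g$ had different
    arguments, then $g$ would take all complex values as the $x_i$, $i \in S$,
    range over the upper half-plane. This is impossible. So the quotients of
    the nonzero polynomials $\partial_i g$ are real on an open subset of
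    complex space, and hence constant. Consequently, for $i \in S$, each
    $\partial_i g$ is either a positive multiple of $h$ or zero.

    In the first event, $Q_i^g(\x;\varphi) \ge 0$ by induction. In the second,
    $Q_i^g = 0$. Indeed, if $\omega(\pi)g_\pi \neq 0$ for a path $\pi$
    starting at $i$, then a matching for $g_\pi$ together with the pairs
    $(j_s,i_s)$ matches all rows and avoids column $i$, so that
    $\partial_i g \neq 0$. This proves~\eqref{eqn:goal}.

    \emph{Case 2: $\partial_b h \neq 0$ for some $b \in S$.} Put
    $\epsilon = e_{jb}$. Change $E$ by setting the entry $(j,b)$ to zero and
    replacing column $a$ by the $j$-th unit vector. The new matrix has fewer
    nonzero entries. Its polynomial is
    \[
        F \ = \ g + x_a\,(h - \epsilon\,\partial_b g),
        \qquad\text{with}\qquad \partial_a\partial_b F = \partial_b h .
    \]
    The variable $x_a$ occurs neither in $h$ nor in~\eqref{eqn:goal}. We may
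    therefore assume that the $a$-th coordinate of $\x$ is zero and that
    $\varphi$ vanishes on all multiples of $x_a$.

    With these choices $Q_b^F(\x;\varphi) = Q_b^g(\x;\varphi)$. To see this,
    consider a path $\pi$ of nonzero weight in the new matrix that starts at
    $b$. If it avoids row $j$, then it avoids column $a$ and
    $F_\pi \equiv g_\pi$ modulo $x_a$. If it visits row $j$, then either it
    ends at $a$, or it avoids $a$ and $x_a$ divides $F_\pi$. In both
    situations it contributes nothing. Applying~\eqref{eqn:rec} to $Q_a^F$, we
    find that the left-hand side of~\eqref{eqn:goal} equals
    \[
        Q_a^F(\x;\varphi) + \epsilon\, Q_b^F(\x;\varphi).
    \]

    From now on $Q$ and $q$ refer to $F$. For $i \in \{a,b\}$ write
    $F_i = \partial_i F(\x)$ and $c_i = \varphi(\partial_i F)$. Put
    $\gamma = \partial_b h(\x)$ and $\rho = q_{ab}(\ev_\x,\varphi)$. Then
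    \begin{equation}\label{eqn:data}
        F_a + \epsilon F_b = h(\x) > 0, \qquad
        c_a + \epsilon c_b = \varphi(h) = 0, \qquad \gamma > 0 .
    \end{equation}
    Let $\psi$ be the functional $p \mapsto \partial_b p(\x)$. It satisfies
    $\psi(\partial_a F) = \gamma$. Also $q_{ab}(\psi,\cdot) = 0$, because
    $F_\pi$ does not involve $x_b$ when $\pi$ ends at $b$. Differentiating the
    identity of Lemma~\ref{lem:cd} with respect to $x_b$ gives
    $Q_a(\x;\psi,\chi) = F_b\,\chi(\partial_a F) - q_{ab}(\ev_\x,\chi)$ for
    every functional $\chi$. In particular
    \[
        Q_a(\x;\psi,\varphi) = F_b c_a - \rho
        \qquad\text{and}\qquad
        Q_a(\x;\psi) = F_b\gamma .
    \]
    The functional $\varphi' = \varphi - (c_a/\gamma)\psi$ vanishes on
    $\partial_a F$. The point $\x' = \x - (F_a/\gamma)\delta_b$ is a zero of
    $\partial_a F$ and lies in $\hyp^\circ(\partial_a\partial_b F)$, so
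    $\x' \in \hyp(\partial_a F)$ by~\eqref{eqn:epi}. The induction hypothesis
    gives $Q_a(\x';\varphi') \ge 0$, which expands to
    \[
        \gamma\, Q_a(\x;\varphi) \ \ge \
        F_a\, q_{ab}(\varphi) + F_b\, c_a^2 - 2c_a\rho .
    \]
    This derivation remains valid with $a$ and $b$ exchanged. Since
    $q_{ab} = q_{ba}$, it yields
    \[
        \gamma\, Q_b(\x;\varphi) \ \ge \
        F_b\, q_{ab}(\varphi) + F_a\, c_b^2 - 2c_b\rho
    \]
    with the same $\rho$. Add $\epsilon$ times the second inequality to the
    first. By~\eqref{eqn:data} the terms with $\rho$ cancel, and we get
    \[
        \gamma\,\big(Q_a(\x;\varphi) + \epsilon\, Q_b(\x;\varphi)\big)
        \ \ge \ h(\x)\,\big(q_{ab}(\varphi) + \epsilon\, c_b^2\big)
        \ \ge \ 0. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    Let $E$ be a positive $m \times d$ matrix, $f = f_E$, and $\ell_i = x_i$.
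    For a path $\pi$ starting at $d$, the entry $v_\pi(U)$ is the coefficient
    of $\prod_{i \in [d-1] \setminus U} x_i$ in $f_\pi$. So $A(\x)$ is the
    matrix of the quadratic form $Q_d(\x;\cdot)$, written in terms of the
    values of $\varphi$ on these monomials. Let
    $K = \{\x : A(\x) \succeq 0\}$.

    Let $\x \in \hyp^\circ(f) \subseteq \hyp^\circ(\partial_d f)$. Since
    $\partial_d f(\x) > 0$, every functional has the form
    $\varphi = \varphi' + t\,\ev_\x$ with $t \in \R$ and
    $\varphi'(\partial_d f) = 0$. The two lemmas give
    \[
        Q_d(\x;\varphi) \ = \
        Q_d(\x;\varphi') + t^2 f(\x)\,\partial_d f(\x) \ \ge \ 0 .
    \]
    Hence $\hyp(f) \subseteq K$.

    For the converse, note that $f$ is irreducible. The factors of a proper
    factorization would be forms in disjoint sets of variables, whereas $f$
    contains all squarefree monomials of degree $d-m$, and $0 < d-m < d$. If
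    $K \neq \hyp(f)$, then the interior of $K$ contains a $(d-1)$-dimensional
    piece of the boundary of $\hyp(f)$. For $\y$ in this piece, the linear
    function $\x \mapsto Q_d(\x;\ev_\y)$ is nonnegative on $K$, and it
    vanishes at $\y$ by Lemma~\ref{lem:cd}. It is therefore zero. Its
    coefficient of $x_d$ is $\partial_d f(\y)^2$, so $\partial_d f$ vanishes
    on the whole piece. Then $f$ divides $\partial_d f \neq 0$, which is
    absurd.
\end{proof}

\section{Proofs of the lower bounds via matchings and sums of squares}
\label{sec:lower}

Let $p$ be hyperbolic with respect to $\e$ and of positive degree, and let $A$
represent $\hyp(p)$. Since $\e$ is an interior point, $\ker A(\e)$ lies in the
kernel of every $A(\x)$. After removing this common kernel and applying a
congruence we have $A(\e) = \id$, and we call such a pencil \emph{normalized}.
A normalized pencil represents $\hyp(p)$ if and only if, for all $\x$, the
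least eigenvalue of $A(\x)$ is the least root of $p(\x - \lambda\e)$. Applied
to $\x$ and $-\x$, this also bounds $A(\x)$ in terms of $p$. Continuity of
roots and eigenvalues now gives the following.

\begin{lem}\label{lem:limit}
    Let $p_1,p_2,\dots$ converge to $p$, where all forms have the same
    positive degree and are hyperbolic with respect to $\e$. Any sequence of
    normalized representations of $\hyp(p_1),\hyp(p_2),\dots$ of size at most
    $N$ has a convergent subsequence, and its limit represents $\hyp(p)$. \qed
\end{lem}

The \emph{matching polynomial} of a simple graph $G$ with vertex set $V$ is
\[
    \mu_G(\bt,\y) \ = \ \sum_{M} (-1)^{|M|} \prod_{uv \in M} y_{uv}^2
    \prod_{v \text{ not covered by } M} t_v,
\]
where $M$ runs over the matchings of $G$. To relate it to derivative cones,
take a variable $t_v$ for each vertex and two variables $z_{uv}^\pm$ for each
edge. Apply the operators
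$\partial_{z_{uv}^\pm} + \partial_{t_u} + \partial_{t_v}$, two for each edge,
to the product of all variables. The result is
\begin{equation}\label{eqn:fG}
    f_G \ = \ \prod_{uv}\prod_{\pm}
    \big(1 + z_{uv}^\pm(\partial_{t_u} + \partial_{t_v})\big)
    \prod_{v \in V} t_v .
\end{equation}
Substituting $z_{uv}^\pm = \pm y_{uv}/\sqrt2$ turns $f_G$ into
$\prod_{uv}(1 - y_{uv}^2\partial_{t_u}\partial_{t_v})\prod_v t_v = \mu_G$. The
point $(\bt,\z) = (\1,0)$ lies in the orthant and is not a zero of $f_G$, so it
lies in $\hyp^\circ(f_G)$. Therefore $\mu_G$ is hyperbolic with respect to
$(\1,0)$, and $\hyp(\mu_G)$ is a linear section of $\hyp(f_G)$.

We bound the size of $\hyp(\mu_G)$ in three steps. A representation is first
deformed into one with a vector space at each vertex and a linear map on each
edge. The cone then forces the composition along each path to have norm one.
Finally, every $K_4$ in the graph contracts by a fixed factor on average.
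The first step is a degeneration along a one-parameter group of automorphisms,
in the manner of a Gr\"obner degeneration. To our knowledge, rescaling limits of
pencils also play a role in~\cite{openai}.

\begin{lem}\label{lem:block}
    Suppose that $\hyp(\mu_G)$ has a representation of size $N$. Then there
    are Euclidean spaces $W_v$ with $\sum_v \dim W_v \le N$, and linear maps
    $T_{uv} : W_u \to W_v$ with $T_{vu} = T_{uv}^T$ for adjacent $u,v$, such
    that $\hyp(\mu_G)$ is represented by the quadratic form
    \begin{equation}\label{eqn:block}
        \sum_v t_v\,|\xi_v|^2
        + 2\sum_{uv} y_{uv}\,\langle T_{uv}\xi_u, \xi_v\rangle,
        \qquad \xi_v \in W_v .
    \end{equation}
\end{lem}

\begin{proof}
    Let $V = [k]$ and let $\sum t_vA_v + \sum y_{uv}B_{uv}$ be a normalized
    representation. The cone contains $(\bt,0)$ for all $\bt \ge 0$, so
    $A_v \succeq 0$. Put $K_v = \ker A_1 \cap \dots \cap \ker A_v$. Here $K_0$
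    is the whole space and $K_k = 0$. Choose a complement $W_v$ of $K_v$ in
    $K_{v-1}$, and a basis of $W_v$ that is orthonormal for $A_v$. In the
    resulting basis the block $(v,v)$ of $A_v$ is the identity, and the block
    $(i,j)$ of $A_v$ vanishes unless $i,j \le v$.

    For $s > 0$ let $\sigma_v = s^{3^v}$. The substitution
    $t_v \mapsto \sigma_v^2t_v$, $y_{uv} \mapsto \sigma_u\sigma_vy_{uv}$
    multiplies $\mu_G$ by a positive constant and keeps $(\1,0)$ inside
    $\hyp^\circ(\mu_G)$. Hence it preserves the cone. We perform this
    substitution and divide each block $(i,j)$ by $\sigma_i\sigma_j$. This
    gives another representation, with coefficients $A_v^s$ and $B_{uv}^s$.

    As $s \to 0$, the matrix $A_v^s$ tends to the coordinate projection onto
    $W_v$. The cone contains a neighborhood of $(\1,0)$, so
    $\pm B_{uv}^s \preceq C\sum_i A_i^s$ with $C$ independent of $s$. Thus
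    $B_{uv}^s$ stays bounded. Its block $(i,j)$ is a fixed matrix multiplied
    by $s^{3^u+3^v-3^i-3^j}$. Blocks with a negative exponent must be zero,
    and the exponent vanishes only for $\{i,j\} = \{u,v\}$. So the pencils
    converge to one of the form~\eqref{eqn:block}. Since
    $\sum_v A_v^s \to \id$, their normalizations by
    $(\sum_v A_v^s)^{-1/2}$ have the same limit, and Lemma~\ref{lem:limit}
    applies.
\end{proof}

For a walk $w = v_0v_1\dots v_r$ in $G$ put
$T_w = T_{v_{r-1}v_r}\cdots T_{v_0v_1}$. A \emph{path} is a walk without
repeated vertices, and a \emph{contraction} is a map of operator norm at most
one. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the trace
inner product and the Frobenius norm.

\begin{lem}\label{lem:paths}
    The maps of Lemma~\ref{lem:block} have the following properties.
    \begin{enumerate}
        \item[(a)] For every path $w$ with at least one edge, $T_w$ has
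        operator norm exactly one.
        \item[(b)] If $w = v_0v_1\dots v_rv_0$ is a cycle, $r \ge 2$, and $Z$
        is a matrix with columns in $W_{v_0}$, then
        \begin{equation}\label{eqn:cycle}
            \langle Z, T_wZ\rangle^2 \ \le \
            r\,\|Z\|^2\,\big(\|Z\|^2 - \|T_wZ\|^2\big).
        \end{equation}
    \end{enumerate}
\end{lem}

\begin{proof}
    (a) Suppose that $\y$ is supported on the path $v_0\dots v_r$. Then
    $\mu_G = \det M$, where $M$ is the symmetric matrix with diagonal $\bt$
    and off-diagonal entries $\y$. On this subspace the cone is given by
    $M \succeq 0$. Let $M$ be the Laplacian of the path, extended by $t_v = 1$
    off the path. This is a boundary point, so the form~\eqref{eqn:block} is
    positive semidefinite and singular there. With $\xi_i = \xi_{v_i}$ and
    $T_i = T_{v_{i-1}v_i}$, the form reads
    \begin{equation}\label{eqn:energy}
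        \sum_{i=1}^r \Big( |\xi_i - T_i\xi_{i-1}|^2
        + |\xi_{i-1}|^2 - |T_i\xi_{i-1}|^2 \Big)
        + \sum_{v \notin w} |\xi_v|^2 .
    \end{equation}
    The case $r=1$ shows that all $T_{uv}$ are contractions. For general $r$,
    a nonzero vector in the kernel must then satisfy $\xi_i = T_i\xi_{i-1}$
    and $|\xi_0| = \dots = |\xi_r| \neq 0$.

    (b) Suppose that $\y$ is supported on the cycle. Define $M$ as before, but
    with the entries $\pm\sqrt{-1}\,y_{v_rv_0}$ for the closing edge. Then $M$
    is Hermitian. The two cyclic permutations contribute opposite terms to its
    determinant, so again $\mu_G = \det M$. Start from the point used in (a),
    put $y_{v_rv_0} = \theta$ and increase $t_{v_0}$ by $r\theta^2$. On the
    vertices of the cycle, the Hermitian form of $M$ is
    \[
        \sum_{i=1}^r |\zeta_i - \zeta_{i-1}|^2 + r\theta^2|\zeta_0|^2
        \pm 2\theta\,\mathrm{Im}\big(\bar\zeta_0(\zeta_r - \zeta_0)\big).
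    \]
    It is nonnegative because the first sum is at least
    $|\zeta_r-\zeta_0|^2/r$. So this point lies in the cone. We
    evaluate~\eqref{eqn:block} at $\xi_i = T_i\cdots T_1\xi$, with $\xi_v=0$
    off the cycle. By~\eqref{eqn:energy} and $|T_w\xi| \le |\xi_r|$,
    \[
        |\xi|^2 - |T_w\xi|^2 + 2\theta\,\langle\xi,T_w\xi\rangle
        + r\theta^2|\xi|^2 \ \ge \ 0 \qquad\text{for all } \theta \in \R .
    \]
    Sum over the columns $\xi$ of $Z$ and take the discriminant.
\end{proof}

If all $T_{uv}$ were orthogonal, then (b) would say that $T_w^2 = -\id$ for
every cycle. The seven cycles of $K_4$ cannot all satisfy this equation. The
next lemma is a version of this obstruction that is uniform in the dimension.
The passage from an almost invariant matrix to an approximate representation
follows the F{\o}lner-type arguments of Connes~\cite{connes}.

\begin{lem}\label{lem:gap}
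    There is an absolute constant $0 < \kappa < 1$ with the following
    property. Let $T_{uv} = T_{vu}^T : W_u \to W_v$ be contractions on the
    edges of the complete graph on $\{1,2,3,4\}$. Assume that every cycle
    satisfies~\eqref{eqn:cycle} with $7$ in place of $r$. Then the map
    \[
        \Phi(X) \ = \ \frac14 \sum_{w \in \{14,\,124,\,134,\,1234\}} T_wXT_w^T
    \]
    satisfies $\|\Phi(X)\| \le \kappa\|X\|$ for all symmetric $X$.
\end{lem}

\begin{proof}
    If not, there is a sequence of such systems, of arbitrary dimensions, and
    of symmetric matrices $X_1$ with $\|X_1\| = 1$ and $\|\Phi(X_1)\| \to 1$.
    We suppress the index of the sequence and write $Y \approx Y'$ if
    $\|Y - Y'\| \to 0$. This relation survives multiplication, on either side,
    by matrices of bounded operator norm.

    We begin with an observation. Let $T$ be a contraction and $X$ symmetric
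    with $\|X\| \le 1$. If $TXT^T \approx Y$ and $\|Y\| \to 1$, then
    \begin{equation}\label{eqn:almost}
        T^TTX \approx X, \qquad TX \approx YT, \qquad T^TYT \approx X .
    \end{equation}
    Indeed, $\|TX\| \ge \|TXT^T\| \to 1$, and so
    $\|(\id - T^TT)X\|^2 \le \|X\|^2 - \|TX\|^2 \to 0$. This is the first
    relation. Its transpose gives $YT \approx TXT^TT \approx TX$, and the
    third relation follows from the first two.

    \emph{Step 1: transport along walks.} Put
    $X_2 = T_{12}X_1T_{12}^T$, $X_3 = T_{13}X_1T_{13}^T$ and
    $X_4 = \Phi(X_1)$. The matrix $X_4$ is the mean of four matrices of norm
    at most one. Their mean squared distance from $X_4$ is at most
    $1 - \|X_4\|^2$, so each of them is $\approx X_4$. It follows that
    $\|X_v\| \to 1$ for all $v$, and that $T_{uv}X_uT_{uv}^T \approx X_v$ for
    $uv = 12, 13, 14, 24, 34$. The matrix $Y = T_{23}X_2T_{23}^T$ satisfies
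    $T_{34}YT_{34}^T \approx X_4$. Hence
    $Y \approx T_{34}^TX_4T_{34} \approx X_3$ by~\eqref{eqn:almost}, which
    settles the edge $23$. By~\eqref{eqn:almost} the same relations hold for
    the reversed edges. Composing them and using~\eqref{eqn:almost} once more,
    we obtain for every fixed walk $w$ from $u$ to $v$
    \begin{equation}\label{eqn:walk}
        T_wX_u \approx X_vT_w \qquad\text{and}\qquad T_w^TT_wX_u \approx X_u .
    \end{equation}

    \emph{Step 2: cycles.} Let $w$ be a cycle based at $v$, and put $H = T_w$,
    $S = H + H^T$ and $Z_\pm = (\id \pm S)X_v$. By~\eqref{eqn:walk} we have
    $Z_\pm \approx X_v(\id \pm S)$, and therefore $H^THZ_\pm \approx Z_\pm$.
    So $\|Z_\pm\|^2 - \|HZ_\pm\|^2 \to 0$, and~\eqref{eqn:cycle} gives
    $\langle Z_\pm, SZ_\pm\rangle \to 0$. The difference of these two inner
    products is $4\|SX_v\|^2$. Thus $HX_v \approx -H^TX_v$. Multiplying by $H$
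    and applying~\eqref{eqn:walk} to the reversed cycle yields
    \begin{equation}\label{eqn:square}
        T_w^2X_v \ \approx \ -X_v .
    \end{equation}

    \emph{Step 3: the contradiction.} Consider the sequences of matrices
    $\pm T_w$, where $w$ is a closed walk based at $1$. Identify $M$ and $M'$
    if $MX_1 \approx M'X_1$. By~\eqref{eqn:walk} this identification respects
    products, and removing a backtracking step from $w$ does not change the
    class of $T_w$. The classes therefore form a group. In it $-1$ is central,
    and $-1 \neq 1$ because $\|X_1\| = 1$.

    Let $\alpha,\beta,\gamma$ be the classes of the triangles $1231$, $1341$,
    $1421$. Then $\beta\alpha$, $\gamma\beta$, $\alpha\gamma$ are the classes
    of the cycles $12341$, $13421$, $14231$. By~\eqref{eqn:square} these six
    elements have square $-1$. So $\alpha,\beta,\gamma$ anticommute pairwise,
    and
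    \[
        (\gamma\beta\alpha)^2 \ = \ -\gamma^2\beta^2\alpha^2 \ = \ 1 .
    \]
    On the other hand, $\gamma\beta\alpha$ is the class of
    $T_{123421} = T_{21}T_{2342}T_{12}$. Its square is the class of
    $T_{21}T_{2342}^2T_{12}$, and by~\eqref{eqn:walk} and~\eqref{eqn:square}
    \[
        T_{21}T_{2342}^2T_{12}X_1 \ \approx \ T_{21}T_{2342}^2X_2T_{12}
        \ \approx \ -T_{21}X_2T_{12} \ \approx \ -X_1 .
    \]
    Hence $(\gamma\beta\alpha)^2 = -1$, a contradiction.
\end{proof}

Let $G_L$ be the chain of $L$ copies of $K_4$ in which vertex $4$ of each copy
is identified with vertex $1$ of the next. It has $3L+1$ vertices and $6L$
edges.

\begin{prop}\label{prop:matching}
    Suppose that $G$ contains $G_L$, or the graph obtained from $G_L$ by
    subdividing every edge once. Then every spectrahedral representation of
    $\hyp(\mu_G)$ has size at least $\kappa^{-L}$. In particular, the size is
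    $2^{\Omega(k)}$ for $G = K_k$ and for $G = K_{k,k}$.
\end{prop}

\begin{proof}
    Take a representation of size $N$ and apply Lemma~\ref{lem:block}. In the
    subdivided case, assign to each edge of $G_L$ the product of the maps on
    its two halves. The cycles involved have length at most $8$ in $G$. So by
    Lemma~\ref{lem:paths} each copy of $K_4$ meets the assumptions of
    Lemma~\ref{lem:gap}. Let $\Phi_1,\dots,\Phi_L$ be the corresponding maps
    and put $Y = \Phi_L\circ\dots\circ\Phi_1(\id)$. The matrix $Y$ is the mean
    of $T_wT_w^T$ over $4^L$ paths $w$ in $G$. Each of these matrices has
    trace at least one by Lemma~\ref{lem:paths}(a). Therefore
    \[
        1 \ \le \ \operatorname{tr} Y \ \le \ \sqrt N\,\|Y\|
        \ \le \ \sqrt N\,\kappa^L\,\|\id\| \ \le \ N\kappa^L .
    \]
    Finally, $K_{3L+1}$ contains $G_L$, and $K_{6L,6L}$ contains its
    subdivision.
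\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Put $\nu = \min(m,d-1-m)$ and
    $c = \min\big(\frac1{12},\frac1{24}\log_2\frac1\kappa\big)$. For $\nu = 0$
    there is nothing to prove. If $E$ is positive, the irreducible form $f_E$
    divides the determinant of any normalized representation of its cone, so
    the size is at least $d-m$. This is enough when $1 \le \nu < 12$.

    Let $\nu \ge 12$ and $L = \lfloor\nu/12\rfloor \ge \nu/24$. The polynomial
    $f_{G_L}$ from~\eqref{eqn:fG} comes from a $0/1$-matrix with $12L$ rows and
    $15L+1$ columns. Take its direct sum with an identity matrix of order
    $m-12L$ and append $d-m-3L-1$ zero columns. The result is an $m \times d$
    matrix $E_0$, and $f_{E_0}$ is the product of $f_{G_L}$ with the variables
    of the zero columns. Thus $\hyp(\mu_{G_L})$ is a linear section of
    $\hyp(f_{E_0})$. By Proposition~\ref{prop:matching}, the latter cone
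    requires size at least $\kappa^{-L} \ge 2^{c\nu}$. By
    Lemma~\ref{lem:limit}, so does $\hyp(f_E)$ for every positive matrix $E$
    sufficiently close to $E_0$. The rows of these matrices are the desired
    directions.
\end{proof}

For the last proof we need two classical results on a formally real field
$\mathbb F$; see~\cite[Ch.~IX and~X]{lam}. By Pfister's theorem, the sums of
$2^s$ squares in $\mathbb F$ are closed under multiplication. By Cassels'
theorem, $u_1^2 + \dots + u_k^2$ is not a sum of $k-1$ squares in
$\mathbb F(u_1,\dots,u_k)$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
    The claim is trivial for $d=3$, so let $d \ge 4$. Let $E$ be a positive
    $2 \times d$ matrix and $f = f_E$. Let $A(\x) = \sum x_iA_i$ be a
    normalized representation of $\hyp(f)$ of size $N$. All $A_i$ are positive
    semidefinite, and we may assume
    $r = \operatorname{rank} A_1 \ge \operatorname{rank} A_2$. The restriction
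    of $A(\x)$ to $\ker A_1$ is positive definite if and only if
    $A(\x + t\delta_1) \succ 0$ for large $t$. By~\eqref{eqn:epi} this
    restriction represents $\hyp(\partial_1 f)$. Since $\partial_1 f$ is the
    polynomial of $E$ without its first column, induction gives
    $N - r \ge \frac12\binom{d-2}2$. It remains to show that $2r \ge d-2$.

    The function field of the irreducible hypersurface $f=0$ is
    $\mathbb K = \R(x_2,\dots,x_d)$. As $f$ divides $\det A$, there is a
    nonzero $v \in \mathbb K^N$ with $A(\x)v = 0$. At a general boundary point
    $\y$ of the cone, the linear function $\z \mapsto v(\y)^TA(\z)v(\y)$ is
    nonnegative on the cone and vanishes at $\y$. So it is a multiple of
    $\nabla f(\y)$. These points are Zariski dense in the hypersurface. Hence
    there is $\lambda \in \mathbb K$ with $v^TA_iv = \lambda\,\partial_i f$ for
    all $i$, and $\lambda \neq 0$ because $v^Tv \neq 0$. It follows that
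    $\lambda^2\partial_1 f\,\partial_2 f$ is a product of two sums of $r$
    squares. By Pfister's theorem, $\partial_1 f\,\partial_2 f$ is a sum of at
    most $2r$ squares in $\mathbb K$.

    Now put $u_i = 1/x_i$. Then $f = x_1\cdots x_d\; q(u)$ with
    \[
        q(u) \ = \ \Big(\sum_i e_{1i}u_i\Big)\Big(\sum_i e_{2i}u_i\Big)
        - \sum_i e_{1i}e_{2i}u_i^2
        \ = \ b\,u_1u_2 + u_1l_1 + u_2l_2 + q_0 .
    \]
    Here $b>0$, and $l_1,l_2,q_0$ are forms in $u_3,\dots,u_d$. The form $q$
    is positive at $\1$ and negative definite on a hyperplane, so it has
    signature $(1,d-1)$. Let $\Delta = l_1l_2 - bq_0$. The identity
    $bq = (bu_1+l_2)(bu_2+l_1) - \Delta$ shows that $\Delta$ is a positive
    definite quadratic form in $u_3,\dots,u_d$. In $\mathbb K$ we have
    \[
        \partial_1 f\,\partial_2 f
        \ = \ \partial_1 f\,\partial_2 f - f\,\partial_1\partial_2 f
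        \ = \ (x_3\cdots x_d)^2\,\Delta .
    \]
    Cassels' theorem with $\mathbb F = \R(x_2)$ now gives $2r \ge d-2$.
\end{proof}

Two questions remain open. First, the directions in Theorem~\ref{thm:lower} are
far from equal. For the elementary symmetric polynomial of degree $k \le d-2$,
setting all but $k+2$ variables to zero and applying Theorem~\ref{thm:two}
gives the lower bound $\frac12\binom{k+1}{2}$. We have no superpolynomial bound
for these cones, which do admit descriptions of polynomial size once auxiliary
variables are allowed~\cite{sp}. Second, our bounds do not determine the growth
in $d$ for fixed $m \ge 3$. We do not know whether the order $d^m$ of
Theorem~\ref{thm:upper} is necessary.

\end{document}
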